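# Near Optimal Adaptive Shortest Path Routing with Lying Routers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online shortest path routing (SPR) learns faster from traceroute measurements than from end-to-end delays, but those measurements come from routers that an attacker may control. Consider a directed acyclic network with $n$ links, paths of at most $k$ links, and adversarial link delays in $[0,1]$. A fixed unknown set of at most $a$ routers forges timestamps arbitrarily, while the end-to-end delay is measured correctly. For known $a<k$, $n\ge4k$ and $T\ge kn$ time slots, we prove that the minimax regret over such networks, with parallel links allowed, is
$$\tilde\Theta\Big(\sqrt{(k+a^3)\,nT}\Big).$$
Thus $k^{1/3}$ liars cost only logarithmic factors, and the classical semi-bandit and bandit rates are the two ends of one law. Our algorithm attains this rate on every acyclic network, with high probability against adaptive attackers, and solves one convex flow problem per slot. For adaptive attackers and long horizons, we also determine the trade-off between regret with and without liars. Finally, if the liar may change in every slot, one false timestamp per slot forces the end-to-end rate at long horizons.

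**Keywords:** shortest path routing, online learning, Byzantine routers, combinatorial semi-bandits, minimax regret.

## I. Introduction

A source that does not know the link delays of a network must learn its route from the packets it sends. Its performance is measured by regret, the excess delay over the best fixed path. Two kinds of feedback are well understood. With link-level measurements, the worst-case regret is of order $\sqrt{knT}$ [3]. With end-to-end measurements alone it is $k\sqrt{knT}$, up to logarithms [4], [9]. Link-level measurements are therefore worth a factor equal to the path length.

Zhou, Cheng and Wu [1] use traceroute to obtain such measurements in networks where an attacker jams links and corrupts routers. Their analysis takes the measurements to be correct. However, a corrupted router can falsify its answer to traceroute.

One such router defeats a learner that ranks links by their reported delays. Suppose two links with delays $0.3$ and $0.5$ lead to a router, followed by a link with delay $0.5$. Whenever the faster link is used, the router reports arrival at time $0.6$. The reported link delays are plausible and add up to the true total, yet the learner settles on the slower link. Ignoring traceroute is safe, but gives up the factor $k$.

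This paper determines how much of that factor can be kept. Our algorithm rests on a simple test. If the route is drawn by a random walk, the true delay between two downstream routers is independent of the link by which the packet reached an upstream router. A lie that distorts the comparison between links must violate this independence. The source detects violations by comparing each router with secret random panels of other routers.

Our main contributions are as follows.

*1)* We give an algorithm for every directed acyclic network with regret $\tilde O(\sqrt{(k+a^3)nT}+k^2)$ against any fixed set of at most $a$ liars. It needs the bound $a$, but not their locations.

*2)* We prove a matching worst-case lower bound for $a<k$, $n\ge4k$ and $T\ge kn$.

*3)* For oblivious link delays, we show that the same rate is attainable on arbitrary families of simple paths and with a weaker kind of link report. This result is nonconstructive.

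*4)* We prove two further limits on chain networks. Regret $R_0\ge a^2n$ without liars forces regret $\tilde\Omega(a^3nT/R_0)$ against an adaptive attacker with $a$ liars. Our algorithm matches this for $\sqrt{knT}\le R_0\le\sqrt{a^3nT}$ and $T\ge kn$. Also, one mobile liar forces regret $\tilde\Omega(k\sqrt{knT})$ once $T\ge32k^{10}n^2$.

Section II discusses related work, and Section III formulates the problem. Section IV presents the upper bounds and Section V the lower bounds. Section VI addresses computation. The proofs are in Sections VII and VIII, and Section IX concludes.

## II. Related Work

György *et al.* [2] studied adversarial SPR with truthful link measurements. Audibert, Bubeck and Lugosi [3] determined the minimax rate of the underlying semi-bandit problem. Adaptation between stochastic and adversarial delays, the subject of [1], was developed further by Zimmert, Luo and Wei [7].

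For end-to-end feedback, early work includes [8]. The upper bound of [9] was shown to be nearly tight by Cohen, Hazan and Koren [4]. Maiti *et al.* [5] attained it efficiently on acyclic networks against adaptive attackers, and Ito *et al.* [6] added stochastic guarantees. These algorithms are immune to false timestamps because they do not use them. Their worst-case rate $\tilde O(k\sqrt{knT})$ is the best earlier guarantee we know for our model.

Byzantine routers have been studied in competitive routing [10] and in failure localization [11]. Bandits with corrupted feedback [12], [13] have regret that grows with the total corruption, which here can be linear in $T$. Learning from dishonest peers [14] concerns several learners that each observe their own feedback correctly. To our knowledge, none of these works determines the regret as a function of the number of lying routers.

We borrow several tools.

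- The centered importance weights in (1) come from [5], in the link-wise form of [6]. The exploration bonus comes from EXP3.P [15] and [2].
- Removing both parties to a dispute is the player elimination method of [16]. Discarding secret randomness once it affects the output resembles sketch switching [17].
- Theorem 2 uses the information ratio [18], coordinate entropy [19] and minimax duality [20].
- The lower bounds use the common Gaussian noise of [4]. The attacker in Theorem 4 hides as the informed trader does in Kyle's model [21].

## III. Problem Formulation

### A. Network Model

The network is a directed acyclic graph with source $s$, destination $d$ and a set $E$ of $n$ links. Parallel links are allowed, and every link lies on an $s$–$d$ path. Vertices other than $s$ and $d$ are *routers*. Let $\mathcal P$ be the set of $s$–$d$ paths and $k$ their maximum length.

In slot $t$, link $e$ has weight $\ell_t(e)\in[0,1]$. For a function $f$ on links and a set of links $P$, write $f(P)=\sum_{e\in P}f(e)$. The tail and head of $e$ are $e^-$ and $e^+$.

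### B. Problem Description

In slot $t=1,\dots,T$, the attacker first fixes $\ell_t$. The source, without seeing it, draws $P_t\in\mathcal P$. For a vertex $v$ on $P_t$, the *true timestamp* $\tau^\circ_t(v)$ is the weight of $P_t$ from $s$ to $v$.

The source receives a reported timestamp $\tau_t(v)$ for every vertex on $P_t$. Reports are true outside a set $A$ of routers, called the *liars*. In particular, $\tau_t(s)=0$ and $\tau_t(d)=\ell_t(P_t)$. The regret is
$$R(T)=\sum_{t=1}^T\ell_t(P_t)-\min_{P\in\mathcal P}\sum_{t=1}^T\ell_t(P).$$
A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\ln(nT/\delta)$, where $\delta$ is the failure probability, if there is one.

### C. The Attack Regimes

The set $A$ is chosen before the run and is unknown to the source. Only Theorem 5 allows it to move. Liars may collude, and their reports may depend on $P_t$, on $\ell_t$ and on the whole past. The attacker does not see the source's private coins.

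We distinguish three regimes for the weights.

*1) Stochastic:* the vectors $\ell_t$ are i.i.d.

*2) Oblivious:* their sequence is chosen before the run.

*3) Adaptive:* $\ell_t$ may depend on all earlier routes and reports.

## IV. Adaptive SPR with Audited Timestamps

### A. Coupled Auditing and Routing

The algorithm takes the horizon $T$, an integer $a\ge1$, a rate $\gamma>0$ and $\delta\in(0,1)$. Put
$$\Lambda=4\ln(5nT/\delta),\qquad J=\lceil8a\Lambda\rceil,\qquad\beta=25\gamma,$$
and let $L$ be the least odd integer that is at least $4\Lambda$. If $\beta n>k$, the source routes arbitrarily, since the bound of Theorem 1 then exceeds $kT$. Assume from now on that $\beta n\le k$.

*Flows.* Let $\mathcal X$ be the set of unit $s$–$d$ flows with $x(e)\ge\beta/k$ on every link. It contains the flow $x^0$ obtained by averaging $n$ paths, one through each link. Write $x(v)$ for the flow through $v$.

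In slot $t$ the source holds $x_t\in\mathcal X$. It draws $P_t$ by the random walk that leaves each vertex $v$ along an outgoing link $e$ with probability $x_t(e)/x_t(v)$. Define
$$\chi_t^\pm(e)=\frac{\mathbb 1\{e\in P_t\}}{x_t(e)}-\frac{\mathbb 1\{e^\pm\in P_t\}}{x_t(e^\pm)},\qquad\kappa_t(e)=\mathbb 1\{x_t(e)\ge\gamma/J\},\tag{1}$$
$$V_t(e)=\sum_{r\le t}\frac1{x_r(e)},\qquad\theta_t(e)=\gamma V_t(e)+\frac{J^2\Lambda}{\gamma}.$$

*Witnesses.* Let $B_t$ be the blacklist of routers at the start of slot $t$. Direction $+$ runs along $P_t$ toward $d$, and direction $-$ runs toward $s$. Each vertex $v$ on $P_t$ has weighted witnesses in both directions.

- If $v\notin B_t$, its only witness is itself, with weight $1$.
- If $v\in B_t$, its witnesses are the next $a$ routers outside $B_t$ in that direction, each with weight $1/a$. If there are fewer than $a$, the end of the path receives the remaining weight.

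For a function $f$ on the vertices of $P_t$, let $f^\pm(v)$ be its weighted average over the witnesses of $v$ in direction $\pm$. Let $w_t^\pm(u,e)$ be the indicator that $e^\pm\in P_t$ and $u$ is a witness of $e^\pm$ in direction $\pm$.

*Estimates.* Suppressing $t$, define three linear maps:
$$I_ef=\frac{\mathbb 1\{e\in P_t\}}{x_t(e)}\big(f(e^+)-f(e^-)\big),$$
$$C_e^+f=\chi_t^+(e)\big(f^+(e^+)-f(e^+)\big),\qquad C_e^-f=\chi_t^-(e)\big(f(e^-)-f^-(e^-)\big).$$
Any term involving a vertex off $P_t$ has coefficient zero. The first map gives the usual link estimate. The other two remove the influence of a blacklisted endpoint.

> **Algorithm 1: Audit-SPR**
>
> **Initialization.** Set $B_1=\emptyset$ and all audit scores to zero. For each router $u$ and each $l\le L$, draw a secret *panel* $S_{u,l}$, which contains each vertex independently with probability $1/(8a)$.
>
> **For** $t=1,\dots,T$:
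>
> 1. *Route.* Let $b_t(e)$ be the number of endpoints of $e$ in $B_t$, and put
> $$\frac1{\eta_t(e)}=k+\frac{1+J^2b_t(e)}\gamma,\qquad\psi_t(x)=\sum_e\frac{x(e)\ln(nx(e))+1/n}{\eta_t(e)}.$$
> Let $x_t$ minimize $\sum_{r<t}\langle g_r,x\rangle+\psi_t(x)$ over $\mathcal X$. Draw $P_t$ and receive $\tau_t$.
>
> 2. *Repair.* Consider consecutive non-blacklisted vertices of $P_t$. While some such pair, $j$ hops apart, has a timestamp increment outside $[0,j]$, blacklist its members other than $s,d$. Then interpolate linearly across all blacklisted vertices. Call the result $\tilde\tau_t$.
>
> 3. *Estimate.* With the witnesses determined by $B_t$, set
> $$\hat\ell_t(e)=\mathbb 1\{x_t(e)\ge\gamma\}I_e\tilde\tau_t+\kappa_t(e)(C_e^++C_e^-)\tilde\tau_t,\qquad g_t(e)=\hat\ell_t(e)-\frac\beta{x_t(e)}.$$
>
> 4. *Audit.* For each router $u$ not yet blacklisted, each link $e$, each direction and each $l$, add
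> $$\kappa_t(e)\,\chi_t^\pm(e)\,w_t^\pm(u,e)\,\big(\tau_t(u)-\tau_t(z)\big)\tag{2}$$
> to the score $D(u,e,\pm,l)$. Here $z$ is the first vertex of $S_{u,l}\cup\{s,d\}$ met from $e^\pm$, inclusive, in direction $\pm$. Blacklist $u$ if $|\operatorname{median}_lD(u,e,\pm,l)|>\theta_t(e)$ for some link and direction.
>
> 5. If more than $2a$ routers are blacklisted, abort and route arbitrarily from then on.

The audit need not find every liar. It only limits the damage a liar can do before being found. Averaging over $a$ witnesses is essential, because it prevents $a$ undetected liars from each spending a full tolerance on the same link.

### B. Performance Results

**Theorem 1.** On every directed acyclic network, under adaptive weights and any fixed set of liars with $|A|\le a$, Audit-SPR satisfies, with probability at least $1-\delta$,
$$R(T)\le91\gamma nT+\frac{(2k+104|A|J^2)\Lambda}{\gamma}+7k^2\Lambda.$$
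In particular, $\gamma=\sqrt{(k\Lambda+a^3\Lambda^3)/(nT)}$ gives
$$R(T)=O\Big(\sqrt{(k\Lambda+a^3\Lambda^3)\,nT}+k^2\Lambda\Big).$$

For $T\ge kn$ we have $k^2\le\sqrt{knT}$, so the last term does not affect the rate. Taking $\delta=1/T$ gives the same rate in expectation. With $a=\lceil k^{1/3}\rceil$, the source tolerates that many liars at the truthful rate $\tilde O(\sqrt{knT})$.

The rate does not rely on acyclicity or on the cumulative form of timestamps.

**Theorem 2.** Let $\mathcal P$ be any family of simple $s$–$d$ paths with at most $k$ links in a directed graph with $n$ links. Suppose the source receives the true total $\ell_t(P_t)$ and one report for each link of $P_t$. Reports are correct on links with no endpoint in $A$ and arbitrary on the others. For every $a$, there is an algorithm such that, for oblivious weights and any fixed $A$ with $|A|\le a$,
$$\mathbb ER(T)\le\sqrt{2nT(k\ln n+1)}+10\sqrt{a^3nT\ln(n+1)}+3.$$

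The proof gives existence only, with no bound on the running time.

## V. Limits of SPR with Lying Routers

In this section, $c>0$ is an absolute constant and $T$ exceeds an absolute constant. A *chain* is a sequence of stages, each consisting of parallel links between two consecutive vertices. The *uniform chain* has $k$ stages with $n/k\ge2$ links each.

### A. Fixed Liars

**Theorem 3.** Let $0\le a<k$, $n\ge4k$ and $T\ge kn$. There is an acyclic network, with at most $n$ links and path length $k$, on which every algorithm has
$$\mathbb ER(T)\ge c\sqrt{\frac{(k+a^3)\,nT}{\ln(nT)}}$$
for some stochastic weights and at most $a$ liars. This holds even if the source knows $A$.

Theorem 3 follows from the two classical lower bounds. Together with Theorem 1, it shows that not knowing who lies costs only logarithmic factors in the worst case.

### B. The Price of Protection

For $a$ much larger than $k^{1/3}$, the tuned algorithm has a weaker guarantee even when nobody lies. Against adaptive attackers this is unavoidable.

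**Theorem 4.** Suppose an algorithm on the uniform chain has expected regret at most $R_0$, with $R_0\ge1$, in every stochastic environment without liars. For every $1\le a<k$, there are $a$ fixed liars and adaptive weights such that
$$\mathbb ER(T)\ge\frac c{\ln(nT)}\min\Big\{aT,\ \frac{a^3nT}{R_0}\Big\}.$$

Conversely, let $T\ge kn$ and $R_0\ge\sqrt{knT}$. Theorem 1 with $\gamma=R_0/(nT)$ gives regret $\tilde O(R_0)$ without liars and $\tilde O(R_0+a^3nT/R_0)$ with at most $a$ liars. This trade-off is therefore optimal, up to logarithms, for $\max\{\sqrt{knT},a^2n\}\le R_0\le\sqrt{a^3nT}$.

### C. A Mobile Liar

**Theorem 5.** On the uniform chain with $k\ge2$, suppose one router's timestamp may be false in each slot, and that this router may change between slots. If $T\ge32k^{10}n^2$, every algorithm has
$$\mathbb ER(T)\ge c\sqrt{k^3nT/\ln(nT)}$$
for some stochastic weights and some lying rule.

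This is the rate of a source that has no traceroute at all.

## VI. Computational Implementation

Audit-SPR never enumerates paths. Step 1 minimizes a separable convex function of $n$ variables under flow constraints. As is customary, the analysis treats this minimization as exact. The other steps take polynomially many arithmetic operations in $n$ and $L$. Panels and scores occupy $O(n^2L)$ numbers. No additional probes are sent.

## VII. Proofs of the Upper Bounds

### A. Audit-SPR

In this subsection, $\mathbb E_t$ conditions on the panels, the past and $\ell_t$. All increments are defined to be zero after an abort. Before an abort, witnesses lie within $3a\le J$ hops of their vertex.

Given that $P_t$ visits $v$, its parts before and after $v$ are independent. Hence
$$\mathbb E_t[\chi_t^\pm(e)F]=0\tag{3}$$
whenever $F$ depends on $P_t$ only through the part starting at $e^\pm$ in direction $\pm$. A difference of *true* timestamps within that part is such a function. Direct calculation also gives
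$$|\chi_t^\pm(e)|\le\frac1{x_t(e)},\qquad\mathbb E_t|\chi_t^\pm(e)|\le2,\qquad\mathbb E_t\chi_t^\pm(e)^2\le\frac1{x_t(e)}.$$

**Lemma 1.** Let $Y_t$ be adapted, with $|Y_t|\le q^2/\gamma$ and $\mathbb E_tY_t^2\le q^2/x_t(e)$. With probability at least $1-\exp(-\Lambda)$, for all $t$,
$$\sum_{r\le t}(Y_r-\mathbb E_rY_r)\le\gamma V_t(e)+q^2\Lambda/\gamma.$$

*Proof.* Let $\lambda=\gamma/q^2$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_t\exp(\lambda Y_t)\le\exp\big(\lambda\mathbb E_tY_t+\lambda\gamma/x_t(e)\big).$$
Apply Ville's maximal inequality to the resulting supermartingale. ∎

We apply Lemma 1 to the following variables, for every link, router, direction and panel. We take $q=1$ in (a) and $q=J$ in the others.

(a) $\mathbb 1\{x_t(e)\ge\gamma\}I_e\tau_t^\circ$.

(b) $\kappa_t(e)I_e\tau_t^\circ$ and $\kappa_t(e)C_e^\pm\tau_t^\circ$.

(c) $(1-\kappa_t(e))\,J\,\mathbb 1\{x_t(v)\ge\gamma/J,\ v\in P_t\}/x_t(v)$, for $v=e^\pm$.

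(d) The increment (2) with $\tau_t^\circ$ in place of $\tau_t$, set to zero if $z$ is more than $J$ hops from $e^\pm$, and also its negative.

To account for truncation and second-order terms, define
$$U_t=\sum_{e\in P_t}\mathbb 1\{x_t(e)<\gamma\}+\min\{J,k\}\sum_{e,\pm}(1-\kappa_t(e))x_t(e)|\chi_t^\pm(e)|+\sum_{e\in P_t}\frac{3\gamma}{x_t(e)}.\tag{4}$$

**Lemma 2.** With probability at least $1-\delta$, all of the following hold.

1. More than half of each router's panels avoid $A$.
2. In each slot that the algorithm executes with $u\notin B_t$, every $J$ consecutive vertices of $P_t$ meet every panel of $u$.
3. The conclusion of Lemma 1 holds for all the variables (a)–(d).
4. $\sum_tU_t\le16\gamma nT+6k^2\Lambda$.

*Proof.* A panel meets $A$ with probability at most $1/8$. By Hoeffding's inequality, item 1 fails for a given router with probability at most $\exp(-9L/32)\le\exp(-\Lambda)$.

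For item 2, fix $u$ and consider the run with the same coins in which the audit of $u$ is disabled. That run is independent of the panels of $u$. A given panel therefore misses the $J$ consecutive vertices at a given position of a given route with probability at most $\exp(-J/(8a))\le\exp(-\Lambda)$. The real run has the same routes up to and including the slot in which $u$ is blacklisted.

For item 4, the three terms of (4) have conditional means at most $\gamma n$, $4\gamma n$ and $3\gamma n$. They are bounded by $k$, $4k^2$ and $k^2$. Apply $\exp(y)\le1+2y$, valid on $[0,1]$, to $U_t/(6k^2)$, and then use Markov's inequality. The failure probability is at most $\exp(-\Lambda)$.

There are at most $14n^2LT$ events in total, and $14n^2LT\exp(-\Lambda)\le\delta$. ∎

From now on, assume the event of Lemma 2. Let $\bar A$ be the union of $A$ and the final blacklist. Put $\phi_t=\tilde\tau_t-\tau_t^\circ$ and
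$$\Phi_t(u,e,\pm)=\sum_{r\le t}\kappa_r(e)\chi_r^\pm(e)w_r^\pm(u,e)\phi_r(u).$$

**Lemma 3.** We have $|\bar A|\le2|A|$, so the algorithm never aborts. Moreover, for every link and direction,
$$\Big|\sum_{t\le T}\kappa_t(e)\chi_t^\pm(e)\phi_t^\pm(e^\pm)\Big|\le9\theta_T(e).$$

*Proof.* Suppose $u$ is audited in slot $t$. Its reported and repaired timestamps have agreed so far. Take a panel that avoids $A$. Its reference vertex $z$ is always truthful and, by item 2, within $J$ hops. Its score therefore equals $\Phi_t(u,e,\pm)$ plus a sum of variables of type (d). Those variables have conditional mean zero by (3). Items 1 and 3 give
$$\big|\operatorname{median}_lD(u,e,\pm,l)-\Phi_t(u,e,\pm)\big|\le\theta_t(e).\tag{5}$$

An honest router that is still being audited has $\Phi_t=0$, so it passes. Every pair removed in the repair step contains a liar not previously blacklisted. Hence at most $|A|$ honest routers are ever blacklisted, and $|\bar A|\le2|A|$.

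The function $\phi_t$ vanishes outside $\bar A$ and changes by at most $1$ across each link of $P_t$. Thus $|\phi_t|\le2a\le J$.

By (5), a router that passes the audit in slot $t$ has $|\Phi_t|\le2\theta_t(e)$. The slot in which it is blacklisted adds at most $J^2/\gamma$, and afterwards it is never a witness. So $|\Phi_T(u,e,\pm)|\le3\theta_T(e)$ for every $u$, and $\Phi_T(u,e,\pm)=0$ for $u\notin\bar A$.

The sum in the lemma equals
$$\Phi_T(e^\pm,e,\pm)+\frac1a\sum_{u\in\bar A,\ u\ne e^\pm}\Phi_T(u,e,\pm).$$
Its absolute value is at most $(3+6)\theta_T(e)$. ∎

**Lemma 4.** For every $P\in\mathcal P$,
$$\sum_tg_t(P)\le\sum_t\ell_t(P)+(k+100|A|J^2)\Lambda/\gamma.$$

*Proof.* Call a link *dirty* if it has an endpoint in $\bar A$, and *clean* otherwise. The path $P$ has at most $4|A|$ dirty links.

On a clean link, $\hat\ell_t(e)$ is the variable (a), whose conditional mean is at most $\ell_t(e)$. Thus
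$$\sum_t\big(\hat\ell_t(e)-\ell_t(e)\big)\le\gamma V_T(e)+\Lambda/\gamma.$$

On a dirty link, $I_e\tilde\tau_t\ge0$ implies
$$\hat\ell_t(e)\le\kappa_t(e)(I_e+C_e^++C_e^-)(\tau_t^\circ+\phi_t).$$
By (3) and the bounds for (b), the part involving $\tau_t^\circ$ sums to at most $\sum_t\ell_t(e)+3\theta_T(e)$.

For the part involving $\phi_t$, put
$$h_t(v)=\mathbb 1\{x_t(v)\ge\gamma/J,\ v\in P_t\}\,\phi_t(v)/x_t(v).$$
Since $x_t(e^\pm)\ge x_t(e)$, expanding the definitions shows that this part equals
$$\kappa_t(e)\big[\chi_t^+(e)\phi_t^+(e^+)-\chi_t^-(e)\phi_t^-(e^-)\big]+\kappa_t(e)\big[h_t(e^+)-h_t(e^-)\big].$$
By Lemma 3, the first term sums over time to at most $18\theta_T(e)$.

The function $h_t$ vanishes at $s$, at $d$ and at both ends of every clean link. The differences $h_t(e^+)-h_t(e^-)$ therefore sum to zero over the dirty links of $P$. After summing over those links, the second term is at most
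$$\sum_{e\in P\text{ dirty}}(1-\kappa_t(e))\big(|h_t(e^+)|+|h_t(e^-)|\big).$$
Each summand is bounded by the sum of two variables of type (c). Each of these has conditional mean at most $(1-\kappa_t(e))J\le\gamma/x_t(e)$. Over time, the two contribute at most $4\theta_T(e)$.

The total error charged to a dirty link is thus $25\theta_T(e)=\beta V_T(e)+25J^2\Lambda/\gamma$. The bonus in $g_t$ cancels all the terms involving $V_T(e)$. ∎

*Proof of Theorem 1.* We first compare the estimates with the loss actually incurred. For every vertex $v$ and either direction,
$$\sum_{e:\,e^\pm=v}x_t(e)\chi_t^\pm(e)=0.$$
Also $\sum_ex_t(e)I_e\tilde\tau_t=\tilde\tau_t(d)=\ell_t(P_t)$. Without truncation, $\langle\hat\ell_t,x_t\rangle$ would therefore equal $\ell_t(P_t)$, whatever the liars report. Let $U_t'$ be the sum of the first two terms of (4), which bounds the effect of truncation. Then
$$\ell_t(P_t)\le\langle g_t,x_t\rangle+\beta n+U_t'.\tag{6}$$

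The regularizers $\psi_t$ are nonnegative and nondecreasing in $t$. The standard follow-the-regularized-leader inequality [22, Ch. 7] gives, for $y\in\mathcal X$,
$$\sum_t\langle g_t,x_t-y\rangle\le\psi_T(y)+\sum_t\sup_{x\ge0}\big\{\langle g_t,x_t-x\rangle-\mathcal D_{\psi_t}(x,x_t)\big\},$$
where $\mathcal D$ is the Bregman divergence. With indices suppressed, the supremum equals $\sum_e(x/\eta)(\exp(-\eta g)-1+\eta g)$.

Now $g_t(e)$ consists of a link estimate, up to $b_t(e)$ corrections, and a bonus. Their absolute values are at most $1/\gamma$, $J^2/\gamma$ each, and $k$. These bounds add up to $1/\eta_t(e)$. Hence $|\eta g|\le1$, and the supremum is at most $\sum_e\eta xg^2$. Cauchy–Schwarz, weighted by the same bounds, gives
$$\eta_t(e)g_t(e)^2\le\gamma\Big(\frac{\mathbb 1\{e\in P_t\}}{x_t(e)^2}+\chi_t^+(e)^2+\chi_t^-(e)^2\Big)+\frac{\beta^2}{kx_t(e)^2}.$$
Grouping links by endpoint shows that $\sum_ex_t(e)\chi_t^\pm(e)^2\le\sum_{e\in P_t}1/x_t(e)$. The supremum is therefore at most $U_t-U_t'+\beta n$. Combining with (6),
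$$\sum_t\ell_t(P_t)\le\sum_t\langle g_t,y\rangle+\psi_T(y)+2\beta nT+\sum_tU_t.\tag{7}$$

Let $P$ be the best path, and take $y=(1-\beta n/k)\mathbb 1_P+(\beta n/k)x^0\in\mathcal X$. This is a mixture of paths, so Lemma 4 yields
$$\sum_t\langle g_t,y\rangle\le\sum_t\ell_t(P)+\beta nT+(k+100|A|J^2)\Lambda/\gamma.$$
A unit flow has total mass at most $k$, and mass at most $2$ on the links at any router. Consequently,
$$\psi_T(y)\le(k^2+k/\gamma)\Lambda+4|A|J^2\Lambda/\gamma.$$
Substituting these bounds and item 4 of Lemma 2 into (7) proves the theorem. ∎

### B. Arbitrary Path Families

*Proof of Theorem 2.* The source clips link reports to $[0,1]$ and rounds all observations down to multiples of $\varepsilon=1/(knT)$. We round the weights in the same way, which changes the regret by at most $1$. Honest reports are then exact, and the observed total has error at most $k\varepsilon$.

The source now has finitely many deterministic strategies, and payoffs are bounded. By the minimax theorem, it suffices to bound the Bayesian regret under every finitely supported prior on the set $A$, the weight sequence and a deterministic lying rule.

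Let $P^*$ be the best path. Here $\mathbb E_t$ and $\Pr_t$ condition on the observations before slot $t$. The source draws $P_t$ from the posterior law of $P^*$. Let $O_t$ consist of $P_t$ and its feedback.

Write $E(A)$ for the set of links touching $A$, and put $\Theta=(A,\,P^*\cap E(A))$. A simple path has at most $2a$ such links, so $\Theta$ has entropy at most $3a\ln(n+1)$.

*Decomposition.* Let $\bar\ell=\mathbb E_t[\ell_t\mid\Theta]$. Primes denote an independent posterior copy. Put
$$F=E(A)\cup E(A'),\qquad f=(\bar\ell'-\bar\ell)\mathbb 1_F.$$
Let $\mathcal S_e$ be the event $\{e\in P^*\setminus E(A)\}$, and let $W_e=\mathbb 1\{e\in E(A)\}$. For $W\in\{\Theta,W_e\}$, define
$$c_t(e,W)=\mathbb E_t\big[\mathbb 1_{\mathcal S_e}\big(\mathbb E_t[\ell_t(e)\mid W]-\ell_t(e)\big)\big].$$
The conditional regret in slot $t$ is $\mathbb E_t[\ell_t'(P^*)-\ell_t(P^*)]$. Split it according to whether a link belongs to $F$. For $e\in E(A)$, membership in $P^*$ is determined by $\Theta$. The regret therefore equals
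$$\sum_e\big[\Pr\nolimits_t(W_e=0)\,c_t(e,W_e)+\Pr\nolimits_t(W_e=1)\,c_t(e,\Theta)\big]+\mathbb E_tf(P^*).\tag{8}$$

*Honest links.* Fix $e$ and $W$. For a value $w$ with $\Pr_t(\mathcal S_e,w)>0$, let
$$\Delta_w=\mathbb E_t[\ell_t(e)\mid w]-\mathbb E_t[\ell_t(e)\mid\mathcal S_e,w].$$
Given $w$, link $e$ is reported correctly. It is selected with probability at least $\Pr_t(\mathcal S_e)$, independently of the environment. Cauchy–Schwarz and Pinsker's inequality give
$$c_t(e,W)^2\le\Pr\nolimits_t(\mathcal S_e)\sum_w\Pr\nolimits_t(\mathcal S_e,w)\Delta_w^2\le\frac12\sum_w\Pr\nolimits_t(\mathcal S_e,w)\,\mathrm{KL}\big(O_t\mid\mathcal S_e,w\ \big\|\ O_t\mid w\big).$$
By Bayes' rule, the last sum equals
$$\mathbb E_t\Big[\mathbb 1_{\mathcal S_e}\ln\frac{\Pr_{t+1}(\mathcal S_e\mid W)}{\Pr_t(\mathcal S_e\mid W)}\Big].$$
Telescoping and concavity give $\mathbb E\sum_tc_t(e,W)^2\le\frac12p_e\ln(1/p_e)$, where $p_e=\Pr(\mathcal S_e)$.

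Since $\sum_ep_e\le k$, we have $\sum_ep_e\ln(1/p_e)\le k\ln n+1$. By Cauchy–Schwarz, the link terms in (8) contribute at most $\sqrt{2nT(k\ln n+1)}$ in total.

*Disputed links.* Let $\Sigma=\mathbb E_t[\mathbb 1_{P_t}\mathbb 1_{P_t}^\top]$. The vector $\mathbb 1_{P^*}$ lies in its range almost surely, and $\mathbb E_t[\mathbb 1_{P^*}^\top\Sigma^\dagger\mathbb 1_{P^*}]\le n$. Hence
$$\mathbb E_tf(P^*)\le\sqrt{n\,\mathbb E_tf(P_t)^2}.$$

Fix $\Theta$, $\Theta'$ and a path $P$. Subtract the reports on $P\setminus F$ from the observed total, and clip the result to $[0,4a]$. Under both hypotheses, this statistic equals the weight of $P\cap F$ up to $k\varepsilon$. Thus $|f(P)|\le4a\,\mathrm{TV}+2k\varepsilon$, where TV is the total variation distance between the two feedback laws on $P$.

Compare each law with their posterior mixture and apply Pinsker's inequality. This gives $\mathbb E_t\mathrm{TV}^2\le2\mathcal I_t$, where $\mathcal I_t$ is the posterior mutual information between $\Theta$ and $O_t$. Since $\mathbb E\sum_t\mathcal I_t\le3a\ln(n+1)$, the last term of (8) contributes at most $4a\sqrt{6anT\ln(n+1)}+2$. Adding the contributions proves the theorem. ∎

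## VIII. Proofs of the Lower Bounds

Set $\sigma^{-2}=640\ln(nT)$. In the Gaussian constructions below, each random weight has mean in $[1/4,3/4]$ and variance at most $2\sigma^2$. The probability that any weight leaves $[0,1]$ is at most $2(nT)^{-9}$. Until that happens, a run with clipped weights agrees with the Gaussian run. By Cauchy–Schwarz, their expected regrets differ by $O((nT)^{-3})$. We may therefore work with unclipped weights, extending the algorithm arbitrarily to observations outside its range.

### A. Fixed Liars

The following lemma is a version of the construction in [4].

**Lemma 5.** Consider a chain of $m$ stages with $K\ge2$ links each. Let $P^\star$ be a uniformly random path, and put
$$\ell_t(e)=\tfrac12+Z_t+\zeta_t(e)-\epsilon\mathbb 1\{e\in P^\star\},\qquad\epsilon=\tfrac12\sigma m\sqrt{K/T}.$$
Here all $Z_t$ and $\zeta_t(e)$ are independent $N(0,\sigma^2)$. Any source that observes only totals has $\mathbb E\sum_t|P_t\setminus P^\star|\ge mT/4$.

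*Proof.* Fix a stage, and fix $P^\star$ in the other stages. Let $\mathbb E_0$ refer to the environment with no planted link in this stage, and let $N_e$ count the uses of $e$.

Planting $e$ changes the transcript law by Kullback–Leibler divergence at most $\epsilon^2\mathbb E_0N_e/(2m^2\sigma^2)$. The average of this bound over the $K$ links is $1/8$. By Pinsker's inequality, the planted link is used at most $T(1/K+1/4)\le3T/4$ times on average. Sum over the stages. ∎

*Proof of Theorem 3.* First take $\lfloor n/k\rfloor$ disjoint paths of length $k$, and give all links of a path the same weight. This is an ordinary bandit problem with losses scaled by $k$. The stochastic lower bound $\Omega(\sqrt{KT})$ for $K$ arms and $T\ge K$ [15] gives $\Omega(\sqrt{knT})$.

Next take $m=a+1$ stages with $K=\lfloor(n-k)/m\rfloor\ge n/(2m)$ links each, followed by $k-m$ single links of weight zero. The $a$ routers inside the first part always report zero. The source then sees only totals. Since $T\ge kn$, we have $\epsilon\le1/4$ in Lemma 5, and the regret is at least $\epsilon mT/4=\Omega(\sigma\sqrt{a^3nT})$.

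Use whichever network gives the larger bound. ∎

### B. The Price of Protection

*Proof of Theorem 4.* We may assume $R_0\le kT$. Put
$$m=a+1,\qquad\epsilon=\min\Big\{\sigma,\ \frac{\sigma^2m^2n}{64R_0}\Big\},\qquad\Delta=\epsilon/8.$$

*The honest environment.* Divide the chain into blocks of $m$ consecutive stages and possibly one shorter block. Fix a path $P^0$. For a link $e$ in block $H$, let
$$\ell_t(e)=\tfrac12+\Delta\mathbb 1\{e\notin P^0\}+Z_{t,H}+\xi_t(e),$$
with independent $Z_{t,H}\sim N(0,\sigma^2)$ and $\xi_t(e)\sim N(0,\epsilon^2)$.

Allowing for clipping, the hypothesis gives $\Delta\sum_{e\notin P^0}\mathbb EN_e\le2R_0$. The full blocks contain at least $n/4$ links outside $P^0$. So there are a full block $H$ and links $e_1,\dots,e_m\notin P^0$, one in each of its stages, such that
$$\frac1m\sum_i\mathbb EN_{e_i}\le\frac{64R_0}{\epsilon n}\le\frac{m^2\sigma^2}{\epsilon^2}.\tag{9}$$

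*The attack.* Corrupt the $a$ interior routers of $H$. Draw a hidden vector $\nu\sim N(0,\epsilon^2I)$ indexed by the links of $H$. Let $N(\hat\nu_t,\Sigma_t)$ be its law given the source's transcript before slot $t$. On $H$, replace the noise by
$$\xi_t=\nu-\hat\nu_t+\omega_t,\qquad\omega_t\sim N(0,\epsilon^2I-\Sigma_t),$$
where $\omega_t$ is drawn afresh. The liars resample the $m$ weights of $P_t$ in $H$ from their honest law conditioned on the true sum. They report the corresponding timestamps.

The feedback depends on $\nu$ only through that sum, which is linear in $\nu$ with conditionally independent Gaussian noise. By induction, the posterior is Gaussian and $\Sigma_t\preceq\epsilon^2I$, so the attack is well defined.

Given the earlier transcript, $\xi_t$ has law $N(0,\epsilon^2I)$. The entire transcript therefore has exactly the same law as in the honest environment. In particular, (9) still holds, and $\mathbb E\ell_t(P_t)\ge\mathbb E\ell_t(P^0)$.

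*The hidden gain.* Let $e_i^0$ be the link of $P^0$ in the stage of $e_i$, and put $X_i=\sum_t(\xi_t(e_i^0)-\xi_t(e_i))$. The best path in hindsight can choose the better link in each stage. Since $\mathbb EX_i=0$,
$$\mathbb ER(T)\ge\sum_i\mathbb E\max\{X_i-\Delta T,0\}\ge\sum_i\big(\tfrac12\mathbb E|X_i|-\Delta T\big).$$

Condition on the transcript, all the $\omega_t$, and all coordinates of $\nu$ except $e_i$. Then $X_i$ is a constant minus $T\nu(e_i)$. Each use of $e_i$ reveals $\nu(e_i)$ only through the noise $mZ_{t,H}$. Hence $\nu(e_i)$ is conditionally Gaussian with precision $\epsilon^{-2}+N_{e_i}/(m\sigma)^2$.

The mean absolute value of a Gaussian is at least $\sqrt{2/\pi}$ times its standard deviation. Jensen's inequality and (9) therefore give
$$\frac1m\sum_i\mathbb E|X_i|\ge\frac{\epsilon T}{\sqrt\pi}.$$
It follows that $\mathbb ER(T)\ge m\epsilon T/8$, which proves the theorem. ∎

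### C. A Mobile Liar

*Proof of Theorem 5.* Use the environment of Lemma 5 with $m=k$, so that $\epsilon^2=\sigma^2kn/(4T)$. Let $\Pi$ be the orthogonal projection onto the vectors in $\mathbb R^k$ with zero sum.

Fix $P^\star$ and the chosen path. Let $\mu\in\{0,-\epsilon\}^k$ be the planted part of that path's weights. Their projection is $\Pi\zeta+\Pi\mu$, and it is independent of their total. With standard basis vectors $\mathbf e_i$, write
$$\Pi\mu=\sum_{i=1}^{k-1}\alpha_i(\mathbf e_i-\mathbf e_{i+1}),\qquad|\alpha_i|\le k\epsilon.$$

The attacker chooses $i$ uniformly and lowers the timestamp of router $i$ by $(k-1)\alpha_i$. The projected reports become $\Pi\zeta+q$, where
$$q=\Pi\mu-(k-1)\alpha_i(\mathbf e_i-\mathbf e_{i+1}),\qquad\mathbb Eq=0,\qquad\|q\|\le2k^2\epsilon.$$
For an independent copy $q'$, we have $|\langle q,q'\rangle|/\sigma^2\le k^5n/T\le1$. The $\chi^2$ divergence of the projected reports from $N(0,\sigma^2\Pi)$ is
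$$\mathbb E\exp\big(\langle q,q'\rangle/\sigma^2\big)-1\le(k^5n/T)^2.$$

Compare this with the ideal environment in which the projected reports are pure $N(0,\sigma^2\Pi)$ noise. By the chain rule, the Kullback–Leibler divergence between the transcripts is at most $k^{10}n^2/T\le1/32$. Their total variation distance is thus at most $1/8$.

The ideal feedback can be simulated from totals alone, so Lemma 5 applies to it. In the real environment, therefore, $\mathbb E\sum_t|P_t\setminus P^\star|\ge kT/8$. The regret is at least $\epsilon kT/8=\sigma\sqrt{k^3nT}/16$. ∎

## IX. Conclusion and Future Works

Traceroute remains useful when a fixed set of routers forges it, provided the end-to-end delay is correct. In the parameter range of Theorem 3, the worst-case regret on acyclic networks is $\tilde\Theta(\sqrt{(k+a^3)nT})$. It can be attained without knowing which routers lie.

Three questions remain open. The first is whether Theorem 1 can be combined with logarithmic regret in the stochastic regime, as sought in [1] for truthful measurements. The second is whether the trade-off of Theorem 4 persists for oblivious weights. The third is whether the link reports of Theorem 2 can be handled efficiently.
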